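# A Sharp Complexity Threshold for Stationary Equilibria in Social Recommendation Aided Spectrum Access

Claude

*Autonomous unpublished manuscript*

**Abstract.** In social recommendation aided distributed spectrum access (DSA), a secondary user selects a channel according to what its friends have just sensed. We ask how close to a best response an efficient mechanism can bring all users. We consider independent Markov channels with common statistics, and policies that depend on the current recommendations only. Let $r$ be the ratio of the smaller to the larger of a channel's two next-slot idle probabilities. For users with a common contention probability, a polynomial-time mechanism that discards all recommendations ensures that each selected channel is worth at least a fraction $r$ of the best one. We show that this fraction is the exact limit. With at least five channels and general interference graphs, ensuring any fixed fraction in $(r,1)$ is PSPACE-complete, even if each user may miss the target with a small constant probability. We then study unit disk networks of bounded degree with the channel parameters simulated by Chen, Gong, Yang and Zhang. There it is PSPACE-hard to attain a small constant additive gap, and to solve their learning mechanism's fixed point equation approximately once its Boltzmann parameter exceeds a constant.

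## I. Introduction

Distributed spectrum access (DSA) allows secondary users to transmit on licensed channels while the primary users are silent. Since a device senses few channels at a time, Chen, Gong, Yang and Zhang [1] proposed that it also collect reports from its social friends. In their weak information case, each user learns a policy that maps these recommendations to a channel.

Their analysis leaves a tension. With $M$ channels and Boltzmann parameter $\beta$, a fixed point of the learning mechanism is within $(\ln M)/\beta$ of a best response [1, Theorem 3]. The convergence result [1, Theorem 2], however, requires $\beta<1/(2B_{\max}\Delta)$, where $B_{\max}$ is the largest mean rate and $\Delta\ge1$ is the maximum interference degree. In this range the bound $(\ln M)/\beta$ exceeds every possible throughput. One may therefore hope that a better analysis, or another mechanism, gives both fast convergence and a small gap.

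In this paper, we show that this is impossible in the worst case, under standard complexity assumptions. The obstacle is that a recommendation reveals a friend's channel as well as the state of that channel. One user's choice thus influences the next choices of its friends, and this influence can be made to travel in one direction even though both graphs are undirected. We construct networks in which every sufficiently good policy profile carries out an exponentially long computation. The best channel of certain users depends on its outcome.

### A. Summary of Main Contributions

Throughout, the channels are independent, with busy-to-idle probability $\lambda$ and idle-to-busy probability $\mu$. Put
$$r=\frac{\min\{\lambda,1-\mu\}}{\max\{\lambda,1-\mu\}}.$$
In a $(\rho,\eta)$-equilibrium, whatever recommendations a user receives, it selects with probability at least $1-\eta$ a channel worth at least $\rho$ times the best one.

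- *A Guarantee without Recommendations:* For a common contention probability, an $(r,0)$-equilibrium can be found in polynomial time by ignoring all recommendations (Theorem 1).

- *A Matching Lower Bound:* Fix $M\ge5$ and $\rho\in(r,1)$. On general interference graphs, for a suitable common contention probability and every small enough constant $\eta>0$, finding a $(\rho,\eta)$-equilibrium is PSPACE-complete (Theorems 2 and 3). For the channels simulated in [1], namely $M=5$ and $\lambda=\mu=0.2$, the threshold is $1/4$.

- *A Limit on Learning:* For these five channels, attaining a small constant additive gap is PSPACE-hard even on unit disk graphs with components of at most 13 users and with bounded social degree. So is approximately solving the fixed point equation of [1] for any large enough constant $\beta$ (Theorem 4).

### B. Related Work

Channel recommendation was studied for cooperative users in [2], [3], and extended to social graphs in [1]. Theorem 1 is a short consequence of the potential function in [1], [4], with a ranking argument in the style of [5]. Our main contribution is the lower bounds.

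Deligkas *et al.* [6] showed that improving on uniform play in two-action graphical games is PPAD-hard. Daskalakis *et al.* [7] proved PPAD-hardness for stationary equilibria of explicitly given stochastic games. Liu [8] considered one decision maker whose signals come from a sampler given as input, and showed that improving after every signal on the ratio guaranteed by a fixed action is NP-hard. Our threshold has the same form as those in [6], [8]. Here, however, the payoff formula and the signal rule are prescribed by the DSA model, and the signal distribution is produced by the equilibrium itself.

The closest hardness result for networks is that of Hązła *et al.* [9], who proved that Bayesian opinion exchange is PSPACE-hard. Their agents reason exactly from a growing history about a static state. Our users have constant-size policies and may make errors at a constant rate. Stationary equilibria of myopic agents tracking a changing state were studied in a Gaussian model in [10].

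We borrow several tools. Encoding a space-bounded computation in the invariant measure of a noisy system appears in [11]. Our error correction follows von Neumann [12] and Pippenger [13], and double-rail logic follows [14]. The new step is to force such a computation in every approximate equilibrium of the DSA model, for all $\rho>r$.

## II. System Model

### A. Physical Graph Model

There are $N$ users and a fixed number $M$ of channels. The state $S_m(t)$ of channel $m$ is $1$ (idle) or $-1$ (busy). The channels are independent Markov chains with fixed rational $\lambda,\mu\in(0,1)$. A channel in state $s$ is idle in the next slot with probability $\omega(s)$, where $\omega(1)=1-\mu$ and $\omega(-1)=\lambda$.

We write $+$ for a state with the larger value of $\omega$ and $-$ for the other, so that $r=\omega(-)/\omega(+)$. Let
$$\gamma=\frac{\lambda}{\lambda+\mu},\qquad \kappa=\min\{\lambda,\mu,1-\lambda,1-\mu\}.$$

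User $n$ has a contention probability $p_n\in(0,1)$ and mean rates $B^n_m\ge0$, not all zero. These numbers are rational. Its neighbors in the undirected interference graph, whose edge set is $\mathcal E^p$, form the set $\mathcal N^p_n$. Given the channel choices $\boldsymbol a$, its mean throughput on an idle channel $m$ is
$$u^n_m(\boldsymbol a)=B^n_m\,p_n\prod_{k\in\mathcal N^p_n:\,a_k=m}(1-p_k).$$

The interference graph in [1] is defined by distances, although the theorems there do not use geometry. We allow any graph in Sections III and IV, and impose the unit disk condition in Section V.

### B. Social Graph Model

Friendship is an undirected graph without loops. As in [1], the recommendation vector $\boldsymbol I_n(t)$ has entry $I^n_m(t)=S_m(t)$ if some friend of $n$ is on channel $m$ in slot $t$, and $I^n_m(t)=0$ otherwise.

A *policy* is a table $\sigma_n(m\mid\boldsymbol I)$. Each user independently draws $a_n(t+1)$ from $\sigma_n(\cdot\mid\boldsymbol I_n(t))$. A profile of policies makes $X_t=(\boldsymbol S(t),\boldsymbol a(t))$ a finite Markov chain.

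### C. Stationary Equilibrium

Run this chain from a stationary distribution. A vector $\boldsymbol I$ *occurs* for user $n$ if it has positive probability. The value of channel $m$ after such a vector is
$$Q^n_m(\boldsymbol I)=B^n_mp_n\,E\Big[\omega(S_m(t))\prod_{k\in\mathcal N^p_n}\big(1-p_k\sigma_k(m\mid\boldsymbol I_k(t))\big)\,\Big|\,\boldsymbol I_n(t)=\boldsymbol I\Big].\tag{1}$$

The learning mechanism of [1] instead estimates the *per-channel* values
$$R^n_{m,i}=E\big[U_n(t+1)\mid I^n_m(t)=i,\ a_n(t+1)=m\big],$$
where $U_n$ is the realized throughput. The formulas in [1] print the same slot index for the recommendation and the throughput. We pair the throughput with the recommendation on which the choice was based, and take the expectation in stationarity.

Thus $R^n_{m,i}$ is the average of the values $Q^n_m(\boldsymbol I)$ with $I_m=i$, under the weights $\Pr(\boldsymbol I)\sigma_n(m\mid\boldsymbol I)$. If all these weights vanish, we use the weights $\Pr(\boldsymbol I)$.

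**Definition 1.** A profile is a *$(\rho,\eta)$-equilibrium* if, for some stationary distribution, every user $n$ and every occurring $\boldsymbol I$, the channels with
$$Q^n_m(\boldsymbol I)<\rho\max_{m'}Q^n_{m'}(\boldsymbol I)$$
have total probability at most $\eta$ under $\sigma_n(\cdot\mid\boldsymbol I)$. It has *gap at most $\psi$* if, with the same quantifiers,
$$\sum_m\sigma_n(m\mid\boldsymbol I)Q^n_m(\boldsymbol I)\ge\max_mQ^n_m(\boldsymbol I)-\psi.$$
The *per-channel versions* replace $Q^n_m(\boldsymbol I)$ by $R^n_{m,I_m}$.

All our results hold for both versions. The per-channel gap is the quantity bounded in [1, Theorem 3].

We call a search problem PSPACE-hard if every PSPACE question can be mapped in polynomial time to an instance such that the answer can be read in polynomial time from any solution. It is PSPACE-complete if it can also be solved in polynomial space.

## III. Stationary Equilibria: The Tractable Case

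We first record what can be achieved without the recommendations.

**Theorem 1.** *If all contention probabilities are equal, an $(r,0)$-equilibrium can be found with at most $M|\mathcal E^p|$ better response updates. For arbitrary contention probabilities and $0<\rho<r$, a $(\rho,0)$-equilibrium can be found with at most*
$$\frac{|\mathcal E^p|\,w_{\max}^2}{w_{\min}\ln(r/\rho)}$$
*updates, where $w_n=-\ln(1-p_n)$.*

*Proof.* Let every user stay on one channel forever, according to a profile $\boldsymbol a$. By (1), all values of channel $m$ lie between $\omega(-)u^n_m(\boldsymbol a)$ and $\omega(+)u^n_m(\boldsymbol a)$. It therefore suffices that no user can raise its static payoff $u$ by a factor greater than $r/\rho$.

Start each user on a channel of highest rate, and perform such improvements one at a time. The function
$$\Phi(\boldsymbol a)=\sum_nw_n\ln B^n_{a_n}-\sum_{\{n,k\}\in\mathcal E^p:\,a_n=a_k}w_nw_k$$
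starts within $|\mathcal E^p|w_{\max}^2$ of its maximum. An update by user $n$ raises it by $w_n$ times the increase in that user's log payoff. This proves the second claim.

If all $w_n$ equal $w$, user $n$ compares numbers $c^n_m-j$, where $c^n_m=(\ln B^n_m)/w$ and $j$ is an integer. Channels of rate zero can be omitted. Replace the fractional part of $c^n_m$ by $l/M$, where $l$ is the number of distinct smaller fractional parts for this user. This preserves all comparisons. With the modified numbers, $\sum_nc^n_{a_n}$ minus the number of edges whose ends share a channel starts within $|\mathcal E^p|$ of its maximum. Every strict improvement raises it by at least $1/M$. ∎

If the social graph is empty, then $Q^n_m=\gamma u^n_m$, and the first part yields an exact equilibrium. For any social graph, arbitrarily accurate equilibria exist.

**Theorem 2.** *For fixed rational $\rho,\eta\in(0,1)$, every network has a $(\rho,\eta)$-equilibrium, and one can be computed in polynomial space.*

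Appendix A contains the proof.

## IV. Stationary Equilibria: The Intractable Case

We now show that the fraction in Theorem 1 is the limit.

**Theorem 3.** *Fix $M\ge5$, channel statistics with $r<1$, and a rational $\rho\in(r,1)$. There are constants $p,\eta_0>0$ such that, for every fixed rational $\eta\in(0,\eta_0]$, finding a $(\rho,\eta)$-equilibrium is PSPACE-complete on networks with general interference graphs and common contention probability $p$.*

The construction uses five channels. Every rate that we do not specify is zero.

### A. Structural Property

Fix a $(\rho,\eta)$-equilibrium with $\eta<1$, and its stationary distribution. Let $\underline Q^n_{m,i}$ and $\overline Q^n_{m,i}$ be the minimum and maximum of $Q^n_m(\boldsymbol I)$ over occurring vectors with $I_m=i$. Channel $m$ is *dominated* at $\boldsymbol I$ if, for some $m'$,
$$\overline Q^n_{m,I_m}<\rho\,\underline Q^n_{m',I_{m'}}.$$

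A user *errs* in slot $t+1$ if it selects a channel dominated at $\boldsymbol I_n(t)$. In either version of Definition 1, this has probability at most $\eta$ given $X_t$. We use no other property of an equilibrium. Note that channels of rate zero are always dominated.

An *anchor* on channel $m$ is a user with rate 1 on $m$ only, no interferers, and exactly one friend. A *helper* is a user whose friends are one or two anchors on distinct channels. Its *regular vector* for given channel states is the vector it receives when its anchors do not err. All regular vectors occur.

Let $\mathcal F_n$ be the information consisting of $X_{t-1}$, $\boldsymbol S(t)$ and the slot-$t$ choices of the friends of $n$. It determines $\boldsymbol I_n(t)$.

**Lemma 1.**

(a) *For any $j$ distinct (user, slot) pairs, the probability that all of them err is at most $\eta^j$.*

(b) *If $\boldsymbol I$ occurs for $n$ and $I_m=0$, each value of $S_m(t)$ has probability at least $\kappa$ given $\boldsymbol I_n(t)=\boldsymbol I$.*

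(c) *Let $\mathcal D$ be a set of helpers other than $n$, and put $x_{k,m}=E[\sigma_k(m\mid\boldsymbol I_k(t))\mid\mathcal F_n]$. Then*
$$E\Big[\prod_{k\in\mathcal D}\big(1-p_k\sigma_k(m\mid\boldsymbol I_k(t))\big)\,\Big|\,\mathcal F_n\Big]=\prod_{k\in\mathcal D}(1-p_kx_{k,m}).$$
*Moreover, $x_{k,m}$ is within $2\eta$ of the probability that $k$ assigns to $m$ at its regular vector for $\boldsymbol S(t)$.*

*Proof.* Given the past up to slot $t-1$, all channel states and all choices in slot $t$ are mutually independent. Conditioning slot by slot gives (a).

When $I_m=0$, the event $\boldsymbol I_n(t)=\boldsymbol I$ depends only on $\boldsymbol a(t)$ and the states of the other channels. Each value of $S_m(t)$ has probability at least $\kappa$ given $X_{t-1}$, which gives (b).

The anchors of the helpers in $\mathcal D$ are distinct and are not friends of $n$. Given $\mathcal F_n$, they act independently, and each errs with probability at most $\eta$. This gives (c). ∎

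### B. Computing with Recommendations

A *relay* is a user to which we assign a *pattern* and an *output channel*. A pattern consists of one or two pairs $(m,s)$, with $s\in\{+,-\}$ and distinct channels different from the output. A vector *matches* the pattern if $I_m=s$ for each of its pairs.

**Definition 2.** A relay is *correct* in an equilibrium if the following holds at every occurring vector. If the vector matches, all channels except the output are dominated. Otherwise, all channels outside the pattern are dominated.

A *display* consists of $C$ pairs of relays. In each pair the patterns are $(3,+)$ and $(3,-)$, and both outputs are channel 4. The pair *shows* 1 if at least one of its relays is on channel 4, and shows 0 otherwise.

**Lemma 2.** *For every integer $C\ge1$ and $\epsilon\in(0,1)$ there is $\eta_1>0$ with the following property. From a PSPACE question with answer $A\in\{0,1\}$, one can construct in polynomial time a bounded-degree social graph of relays and anchors on channels $1,\dots,4$, containing disjoint displays.*

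*Consider any network that contains these users and gives them no other friends. In any $(\rho,\eta)$-equilibrium with $\eta\le\eta_1$ in which these relays are correct, more than half of the displays are accurate. Here a display is called accurate if, with stationary probability at least $1-\epsilon$, all its pairs show $A$.*

Appendix B contains the proof. Intuitively, a bit records whether a channel is recommended at all. One relay for each possible report passes the bit on, whether the channel is idle or busy. Rare runs of a primary channel restart the computation. They are rare enough to let it finish, but far more frequent than failures of the error correction.

### C. Constructing Beacons

To make a relay correct, we give it interferers whose behavior can be predicted from a channel state. A helper with one anchor, on channel $m$, is an *$(m,s)$-beacon with fallback $z$* if at its regular vectors it selects, with probability at least $1-\eta$, channel $m$ when $S_m=s$ and channel $z$ otherwise.

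Choose a rational $p\in(0,0.01]$ such that $b=1-p$ satisfies $\rho b^2>r$. Choose a positive integer $c$ with $b^c<\rho\kappa^2$, and assume $\eta\le1/200$. Convexity of $b^x$ and the bound $-\ln b\le p/0.99$ give
$$b^x\le1-px\le b^{0.99x}\qquad(0\le x\le1).\tag{2}$$

A *$(K,\theta)$-reader*, where $K\ge100c$ and $0<\theta<1$, is a user with rate 1 on one or two *input* channels and rate $b^{\theta K}$ on a *fallback* channel. Its interferers are a set $\mathcal D$ of helpers, called its *drivers*, and at most $K/100$ other users. With $x_{k,m}$ as in Lemma 1, its *load* on channel $m$ is $\ell_m=\sum_{k\in\mathcal D}x_{k,m}$.

**Lemma 3.** *Suppose that a reader's load on its fallback is always at most $K/100$. Let $m$ be an input channel.*

(a) *If $\ell_m\ge(\theta+0.1)K$ whenever $S_m(t)=s$, then $m$ is dominated whenever $I_m=s$.*

(b) *If $\ell_m\le(\theta-0.1)K$ has probability at least $\kappa$ given each occurring vector with $I_m=i$, then the fallback is dominated whenever $I_m=i$.*

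*Proof.* Divide all values by $p$. By (1), (2) and Lemma 1(c), every value of the fallback lies in $[\kappa b^{(\theta+0.02)K},\,b^{\theta K}]$. In case (a), the relevant values of $m$ are at most
$$b^{0.99(\theta+0.1)K}\le b^{(\theta+0.03)K}<\rho\kappa\, b^{(\theta+0.02)K}.$$
In case (b), they are at least $\kappa^2b^{(\theta-0.09)K}$, which exceeds $b^{\theta K}/\rho$. ∎

Every reader below has at most $2K$ drivers, all with rate zero on its fallback. The hypothesis on the fallback load therefore holds.

The main difficulty is the first layer. When $\rho$ is just above $r$, a change in one channel's state need not force a user to move. A simultaneous change in two channels does, but the user remains free when their states agree. We show that every use of this freedom yields beacons for one of the two channels.

**Lemma 4.** *Let $L\ge100c$ be a multiple of 4. One can construct in time polynomial in $L$ a network containing a group of $L$ helpers for each ordered pair $(m,m')$ of distinct channels, each sign $s$, and each $z\ne m$. The following holds even if these groups are given up to $L/100$ further interferers.*

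*In every $(\rho,\eta)$-equilibrium and for every $m\ne m'$, at least one of $(m,m')$ and $(m',m)$ passes a polynomial-time test on the policies. If $(m,m')$ passes, its group with indices $s,z$ consists of $(m,s)$-beacons with fallback $z$.*

*Proof.* Put $L_0=10^6L$ and $L_1=10^3L$, and fix an unordered pair $\{m,m'\}$. We build five levels.

*Level 0.* Create $L_1$ sets of $L_0$ helpers each. Each helper has anchors on $m$ and $m'$, rate 1 on both channels, and exactly two interferers, specified at level 1. When it receives $I_m=+$ and $I_{m'}=-$, channel $m'$ is dominated, since
$$\overline Q_{m',-}\le p\,\omega(-)<\rho\,p\,\omega(+)b^2\le\rho\,\underline Q_{m,+}.$$
The same holds with the channels exchanged. This is the only place where we need $\rho>r$.

Call $m$ *heavy* in a set if the probabilities that its members assign to $m$ at the regular vector with $I_m=I_{m'}=+$ sum to at least $0.49L_0$. The sums for $m$ and $m'$ add up to at least $(1-\eta)L_0$, so one of the two channels is heavy. The pair $(m,m')$ *passes* if $m$ is heavy in at least half of the sets. At least one order passes.

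We describe the remaining levels for $(m,m')$. Those for $(m',m)$ are symmetric. Each user in them is a reader with input $m$, whose only friend is its own anchor on $m$.

*Level 1.* Fix $z_1\notin\{m,m'\}$. For each level-0 set, create one $(L_0,1/4)$-reader with fallback $z_1$, driven by that set.

If this reader receives $I_m=-$, then $I_{m'}=0$, because it has only one friend. By Lemma 1(b), $S_{m'}=+$ has conditional probability at least $\kappa$, and in that event $\ell_m\le3\eta L_0$. Hence the fallback is dominated, by Lemma 3(b).

If $m$ is heavy in the set, then $S_m=+$ implies $\ell_m\ge(0.49-2\eta)L_0$ for either value of $S_{m'}$. By Lemma 3(a), the reader is then an $(m,-)$-beacon.

*Level 2.* For each $z\notin\{m,z_1\}$, create a group of $L_1$ readers with parameters $(L_1,3/4)$ and fallback $z$. Each is driven by all $L_1$ readers of level 1.

When $S_m=-$, the load on $m$ is at least $(1-3\eta)L_1$. When $S_m=+$ and $(m,m')$ passes, it is at most $(1/2+3\eta)L_1$. For a passing pair, Lemma 3 therefore makes these users $(m,+)$-beacons.

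*Levels 3 and 4.* At each level and for each $z\ne m$, create a group of $L$ readers with fallback $z$ and $\theta=3/4$. It is driven by one group of the preceding level whose fallback differs from $z$, and $K$ is the size of that group.

If the drivers are $(m,s)$-beacons, the load on $m$ is at least $(1-3\eta)K$ when $S_m=s$, and at most $3\eta K$ otherwise. By Lemma 3, each level reverses the sign. For a passing pair, level 3 consists of $(m,-)$-beacons and level 4 of $(m,+)$-beacons. These are the required groups.

Finally, we count interferers other than drivers. At levels 1, 2, 3 and 4 there are at most $3L_1$, $4L$, $5L$ and $L/100$, respectively. The permitted numbers $K/100$ are $10L_1$, $10L$, $10L$ and $L/100$. ∎

### D. Completing the Reduction

*Proof of Theorem 3.* Theorem 2 gives the upper bound. For hardness, put $\epsilon=\rho^2\gamma/8$ and choose $C$ with $b^C<\epsilon$. Take $\eta_1$ from Lemma 2, and set $\eta_0=\min\{\eta_1,1/200,\gamma/(4C)\}$.

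*The network.* For each list of four ordered channel pairs with distinct first entries, make one copy of the social graph of Lemma 2. Within this copy, call these first entries channels $1,\dots,4$, and call the remaining channel 5. The number of copies is constant.

For each display, add an *observer* with no friends. It has rate 1 on channel 4 and rate $\rho/2$ on channel 5, and interferes with the $2C$ relays of the display.

Let $N_0$ be the total number of relays and observers, and add the network of Lemma 4 with $L=100(c+N_0)$. Make each relay an $(L,3/4)$-reader whose inputs are its pattern channels and whose fallback is its output. For each $(m,s)$ in its pattern, its drivers include the group with sign $s$ and fallback 5 belonging to the listed pair that starts with $m$.

*A correct copy.* Fix an equilibrium. By Lemma 4, at most one channel is not the first entry of a passing pair. Hence some copy uses four passing pairs, and we can find it from the policies.

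In this copy, consider a relay with $(m,s)$ in its pattern. Its load on $m$ is at least $(1-3\eta)L$ when $S_m=s$, and at most $4\eta L$ otherwise. If $I_m=s$, channel $m$ is dominated by Lemma 3(a). If $I_m\ne s$, then $S_m\ne s$ has conditional probability at least $\kappa$, using Lemma 1(b) when $I_m=0$. The output is then dominated by Lemma 3(b). All relays of the copy are therefore correct.

*Reading the answer.* Consider the observer of an accurate display in this copy, and divide its values by $p$. Its interferers use channel 5 only by error, so
$$\frac{\rho\gamma}{4}\le\frac\rho2(\gamma-2C\eta)\le Q_5\le\frac{\rho\gamma}{2}.$$

If $A=1$, at least $C$ interferers are on channel 4 with probability at least $1-\epsilon$. Then $Q_4\le b^C+\epsilon<\rho Q_5$. If $A=0$, none is there with probability at least $1-\epsilon$. Then $Q_4\ge\gamma-\epsilon$, and so $Q_5<\rho Q_4$.

The observer thus assigns probability at least $1-\eta$ to channel 5 if $A=1$, and to channel 4 if $A=0$. By Lemma 2, a majority vote of the copy's observers gives $A$. ∎

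## V. Distributed Reinforcement Learning: The Unit Disk Case

We next return to the geometry and the channel parameters used in [1]. A perception vector $\boldsymbol V$ defines the policies $\sigma_n(m\mid\boldsymbol I)\propto\exp(\beta V^n_{m,I_m})$. Their chain has a unique stationary distribution, which defines the per-channel values $\boldsymbol R(\boldsymbol V)$. We keep only the coordinates $(n,m,i)$ that occur. The learning mechanism of [1] seeks a solution of $\boldsymbol R(\boldsymbol V)=\boldsymbol V$, and one exists by Brouwer's theorem.

**Theorem 4.** *Let $M=5$ and $\lambda=\mu=0.2$. There is an absolute constant $\psi_0>0$ for which the following problems are PSPACE-hard:*

(a) *finding a profile with gap at most $\psi_0$;*

(b) *for any fixed $\beta\ge(2\ln5)/\psi_0$, finding $\boldsymbol V$ with $\|\boldsymbol R(\boldsymbol V)-\boldsymbol V\|_\infty\le\psi_0/4$.*

*This holds even if the interference graph is a unit disk graph with components of at most 13 users, the social graph has bounded degree, and all rates and contention probabilities come from a fixed finite set.*

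*Proof.* We first prove hardness of finding a $(\rho,\eta)$-equilibrium for $\rho=0.9995$ and a small absolute constant $\eta$. Apply Lemma 2 with $C=1$ and $\epsilon=0.01$.

*The users.* Each relay has contention probability $0.01$ and rate $0.23$ on its output. On a pattern channel it has rate 5 if the sign is $+$, and rate 1 if the sign is $-$. We use two kinds of helpers for a channel $m$, each with its own anchor on $m$ and rate 1 on $m$:

- A *sensor* has contention probability $0.99$ and rate $2/3$ on its fallback.
- An *inverter* has contention probability $0.4$ and rate $0.1$ on its fallback.

Anchors have contention probability $0.01$.

*The placement.* Let the interference range be 1. Place the relays and anchors far from each other. For each relay, assign to its pattern channels $m$ distinct channels $z_m$ on which the relay has rate zero. Reserve the directions $0^\circ,120^\circ,240^\circ$ for its first pattern channel, and $60^\circ,180^\circ,300^\circ$ for its second.

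For a pair $(m,+)$, place one sensor with fallback $z_m$ at distance $0.9$ in the first reserved direction. For a pair $(m,-)$, place inverters with fallback $z_m$ at distance $0.9$ in all three directions. Behind each inverter, at distance $1.8$ from the relay, place a sensor whose fallback is the relay's output.

Each outer sensor interferes only with its inverter. Two inner helpers interfere only if they serve different pattern channels, in which case they have no channel of positive rate in common. Each component has at most 13 users. No distance equals 1, so the positions can be rounded to rational points.

In each display, place an observer at distance $0.9$ from the relay with pattern $(3,+)$, opposite its sensor. It interferes only with that relay. It has no friends, contention probability $0.01$, rate 1 on channel 4 and rate $0.999$ on channel 5.

*Correctness of the relays.* The table bounds the values (1) over all occurring vectors of the indicated kind. Values are divided by the user's contention probability, and all bounds hold up to $O(\eta)$ with an absolute constant.

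| User | Channel $m$, low case | Channel $m$, high case | Fallback or output |
|---|---|---|---|
| Sensor | $I_m=-$: at most $0.2$ | $I_m=+$: at least $0.48$ | $[0.213,\,0.454]$ if unreported |
| Inverter | $I_m=+$: at most $0.008$ | $I_m=-$: at least $0.198$ | $[0.02,\,0.08]$ |
| Relay, $(m,+)$ | $I_m=+$: at most $0.04$ | $I_m\ne+$: at least $0.2$ | $[0.0455,\,0.184]$ |
| Relay, $(m,-)$ | $I_m=-$: at most $0.0432$ | $I_m\ne-$: at least $0.194$ | $[0.0455,\,0.184]$ |

We verify the rows in order. An interferer with rate zero on a channel changes its value by $O(\eta)$ only.

A sensor has one interferer with positive rate on $m$, whose contention probability is at most $0.4$. This gives the lower bound $0.8\cdot0.6$. By Lemma 1(b), an unreported fallback is next idle with probability in $[0.32,0.68]$. The fallback is unreported at regular vectors, so sensors are $(m,+)$-beacons for small $\eta$.

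Lemma 1(c) now gives an inverter the bounds $0.8\cdot0.01$ and $0.2\cdot0.99$, where the factor $0.99$ accounts for the relay. Hence inverters are $(m,-)$-beacons.

For a relay with sign $+$, the value given $\mathcal F_n$ is $5\cdot0.8\cdot0.01=0.04$ when $S_m=+$, and $5\cdot0.2=1$ otherwise. With sign $-$, it is $0.2\cdot0.6^3=0.0432$ when $S_m=-$, and $0.8$ otherwise. If $I_m=0$, the larger value has weight at least $0.2$ by Lemma 1(b). The output has value between $0.23\cdot0.2\cdot0.99$ and $0.23\cdot0.8$.

All required comparisons hold with ratio below $0.95$. Thus every relay is correct for small $\eta$.

*Reading the answer.* Consider an accurate display, and let $\phi$ be the probability that its relay with pattern $(3,+)$ is on channel 4. The observer's normalized values satisfy
$$0.5-0.008\phi\le Q_4\le0.5-0.002\phi,\qquad 0.4995-O(\eta)\le Q_5\le0.4995.$$

If $A=0$, then $\phi\le0.01$. Hence $Q_4\ge0.49992$ and $Q_5<\rho Q_4$.

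Suppose $A=1$. The relay is on channel 4 in slot $t+1$ whenever $S_3(t)=+$, the pair shows 1 in slot $t+1$, and the other relay does not err in that slot. Hence $\phi\ge0.49-\eta$, and $Q_4\le0.49902+O(\eta)<\rho Q_5$. A majority of the observers again gives $A$. Fix $\eta>0$ small enough for all these steps.

*The additive statements.* Every user has at most six interferers and a channel of rate at least 1. Its best value is therefore always at least $Q_{\min}=0.2\cdot0.01^7$. A channel worth less than $\rho$ times the best loses at least $(1-\rho)Q_{\min}$. So a profile with gap at most $\psi_0=\eta(1-\rho)Q_{\min}$ is a $(\rho,\eta)$-equilibrium, which proves (a).

For (b), the entropy argument of [1, Theorem 3] gives
$$\sum_m\sigma_n(m\mid\boldsymbol I)V^n_{m,I_m}\ge\max_mV^n_{m,I_m}-\frac{\ln5}{\beta}.$$
Replacing $\boldsymbol V$ by $\boldsymbol R(\boldsymbol V)$ costs at most $\psi_0/2$, so the per-channel gap is at most $\psi_0$. Each observer's vote is read by comparing its entries $V_{4,0}$ and $V_{5,0}$. ∎

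## VI. Further Discussions

The lower bounds apply even to a central planner that knows all network parameters. Unless $\mathrm{PSPACE}=\mathrm{BPP}$, no mechanism that can be simulated in randomized polynomial time solves the problems in Theorems 3 and 4 with probability $2/3$ on every instance. The networks of Theorem 4 have $B_{\max}=5$ and $\Delta\le6$. Under the same assumption, the condition on $\beta$ in [1] can therefore be relaxed by at most a constant factor on these networks, if an approximate fixed point is to be reached in polynomial time.

On the same networks, the per-slot game of the strong information case in [1] splits into games of at most 13 users and is easy to solve. The hardness comes from the long-run distribution of the recommendations.

Our results concern worst-case incentives under stationary policies. They do not bound total throughput, and they do not cover policies with memory. The constants $\eta_0$ and $\psi_0$ are very small. The sharp threshold uses large degrees, widely varying rates, and a contention probability that depends on $\rho$. We have not determined the threshold for unit disk graphs or for two to four channels.

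## VII. Conclusion

For at least five statistically identical channels, general interference graphs and a common contention probability, the best fraction that can be guaranteed efficiently is the one obtained by ignoring all recommendations, unless $\mathrm{P}=\mathrm{PSPACE}$. Any fixed larger fraction below one, with a small enough error probability, gives a PSPACE-complete problem. Hardness of a small constant gap persists on unit disk networks of bounded degree. It remains to identify classes of social graphs on which recommendations can be exploited with an efficient equilibrium guarantee.

## Appendix A: Proof of Theorem 2

Restrict all policy entries to be at least $\nu=\eta/(2M)$. The chain then has positive transition probabilities on its $Z=2^MM^N$ states. Its stationary distribution is unique, the set of occurring vectors is fixed, and all values are continuous in the profile. Kakutani's theorem, applied to best responses in the restricted simplices, gives a profile in which every non-optimal channel has probability $\nu$.

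By the Markov chain tree theorem [15], the stationary probability of a state is proportional to the sum, over spanning trees directed toward it, of the product of the transition probabilities on the tree. Also,
$$1-p_k\sigma_k(m\mid\boldsymbol I)=\sum_{m'}\sigma_k(m'\mid\boldsymbol I)\big(1-p_k\mathbf 1\{m'=m\}\big).$$
Each $Q$ and $R$ is therefore a ratio of polynomials in the policy entries, with nonnegative coefficients and degree at most $NZ$.

If each entry changes by a factor within $e^{\pm\xi}$, each value changes by a factor within $e^{\pm2NZ\xi}$. Take $\xi=\min\{\ln2,\ \ln(1/\rho)/(4NZ)\}$. After such a change, formerly optimal channels are worth at least $\rho$ times the best, and the others have total probability at most $2M\nu=\eta$. Since $\log(1/\xi)=O(N)$, some $(\rho,\eta)$-equilibrium has positive entries of $O(N)$ bits.

Enumerate all such profiles. By the matrix-tree theorem, the tree sums are principal minors of the identity minus the transition matrix, whose entries are computable in polynomial time. Determinants [16], sums, products and comparisons of integers can be computed in space polylogarithmic in their input length. After clearing denominators, that length is exponential in the size of the network's description. Recomputing bits when needed, we can test each profile exactly in polynomial space. ∎

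## Appendix B: Proof of Lemma 2

*Step 1: Gates from relays.* A *cell* is a set of relays with a common output channel. Its bit in a slot is 1 if one of them is on that channel, and 0 otherwise. All relays of a cell are friends with all relays of its input cells. Let the input cells have output channels $m$ and $m'$. We use four kinds of cells:

- A *copy cell* has one input and two relays, with patterns $(m,+)$ and $(m,-)$.
- An *OR cell* has four relays, with patterns $(m,\pm)$ and $(m',\pm)$.
- An *AND cell* has four relays, with the patterns $\{(m,s),(m',s')\}$.
- A *source cell* has no input cells. It has one relay, with pattern $(1,s)$ and an anchor on channel 1.

AND, OR and source cells have output channel 3. Each wire between them is a chain of two copy cells. The first has output 4. The second has output 1 if it feeds the first input of a gate, and output 2 if it feeds the second.

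Correct relays that do not err use only channels $\{1,2,3\}$ in gate and source cells, $\{3,4\}$ in first copy cells, and $\{4,1\}$ or $\{4,2\}$ in second copy cells. Consequently, in the absence of errors:

- a gate hears about channels 1 and 2 only from its respective inputs;
- a first copy cell hears about channel 3 only from its input;
- a second copy cell hears about channel 4 only from its input.

An input with bit 1 thus produces exactly one of the two signs, and an input with bit 0 produces neither. Each cell computes its function with a delay of one slot, unless one of its relays errs in that slot or one of their friends erred in the preceding slot. Under the same condition, a source has bit $\mathbf 1\{S_1(t)=s\}$ in slot $t+1$.

We can therefore implement any synchronous network of AND, OR and source gates, at three slots per gate. Bounded fan-out gives bounded social degree.

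*Step 2: A computation that restarts.* Encode the configurations of the polynomial-space machine by $q$ bits. Its step map $f$ has a polynomial-size circuit. From the initial configuration $y^0$, it reaches within $T=2^q$ steps a fixed configuration whose first bit is $A$.

Add a shift register $h\in\{0,1\}^J$. One *round* reads a bit $v$ and computes
$$e=h_1\wedge\dots\wedge h_J,\qquad h'=(v,h_1,\dots,h_{J-1}),\qquad
y'_i=\begin{cases}e\vee f_i(y),&y^0_i=1,\\ \neg e\wedge f_i(y),&y^0_i=0.\end{cases}\tag{3}$$
Thus $e=1$ resets the machine, and $e=0$ advances it. The bit $v$ indicates whether channel 1 is in state $+$ in the slot just before the round. Given the earlier bits, each value of $v$ has probability at least $\kappa$.

Put $\delta=\epsilon/24$. Choose $J=O(q)$ with $T(1-\kappa)^J\le\delta$, and consider
$$H=J\lceil\kappa^{-J}\ln(1/\delta)\rceil+T+2=2^{O(q)}$$
rounds. Splitting the first $H-T-2$ bits into blocks of length $J$ shows that they contain $J$ consecutive ones, except with probability at most $\delta$. A union bound shows that no reset happens in the last $T$ rounds, except with probability at most $\delta$. Outside these two events, the final value of $y_1$ is $A$, whatever the initial state.

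Represent each bit by two wires, for the bit and its negation. De Morgan's laws turn (3) into a circuit of AND and OR gates, with two sources for $v$ and $\neg v$. By inserting gates $x\vee x$, make it layered, of polynomial size and of bounded fan-out. Its last layer supplies the state wires for the next round.

*Step 3: Error correction.* For every square $W$, there is an explicit 8-regular multigraph on $W$ vertices whose nontrivial eigenvalues have absolute value at most $5\sqrt2$ [17, Theorem 8.2]. A fixed power $\Gamma$ has constant degree, and its nontrivial normalized eigenvalues have absolute value at most $1/8$.

Let $Y$ be a set of at most $W/4$ vertices, and let $P$ be the normalized adjacency matrix of $\Gamma$. Then
$$\big\|P\mathbf 1_Y-(|Y|/W)\mathbf 1\big\|_2^2\le|Y|/64.$$
A vertex with at least half of its neighbors in $Y$ contributes at least $1/16$ to the left side. There are hence at most $|Y|/4$ such vertices.

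Replace each wire by a *bundle* of $W$ lines, and each source by $W$ sources. Replace a gate $x\circ x'$ by $W$ formulas, the $i$th of which computes the majority of $x_j\circ x'_j$ over the neighbors $j$ of $i$ in $\Gamma$. These are monotone formulas of constant size, padded so that all leaves have the same depth. Fan-out remains bounded. Implement this network by Step 1, and follow the values that leave the first layer at slot 0 for $H$ rounds.

A bundle *carries* a bit if at most $\delta W$ of its lines differ from that bit. Suppose that both inputs of a gate carry bits, or that one carries the controlling bit, which is 0 for AND and 1 for OR. Then at most $2\delta W$ of the values $x_j\circ x'_j$ are wrong, and so at most $\delta W/2$ majorities are wrong. The output carries the right bit, provided that user errors affect at most $\delta W/2$ formulas.

By Step 1 and the degree bounds, there is a constant $C_1$, depending only on $C$, with the following property. For one bundle in one round, at most $C_1W$ (user, slot) pairs can affect its formulas or sources by erring, and each affects at most $C_1$ of them. This count includes the displays added below. By Lemma 1(a), more than $\delta W/2$ are affected with probability at most
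$$2^{C_1W}\eta^{\delta W/(2C_1)}\le2^{-W},$$
once $\eta_1$ is small enough. Since $H=2^{O(q)}$, a polynomial $W$ makes the sum of these probabilities over all bundles and rounds at most $\delta$.

*Step 4: The stationary output.* Start the chain in its stationary distribution, and exclude the three events of probability at most $\delta$ above. Initially the bundles may carry no bits, or inconsistent ones. After $J$ rounds, the bundles of $h$ carry the last $J$ input bits. At the first reset from then on, the two wires of $e$ are controlling inputs in (3). All bundles of $y$ then carry $y^0$, whatever they held before. The simulation is exact afterwards, so after $H$ rounds the bundle of $y_1$ carries $A$.

The expected fraction of wrong lines in this bundle is thus at most $4\delta$. By stationarity, this holds in every slot. By Markov's inequality, at least two thirds of the lines are each wrong with probability at most $12\delta=\epsilon/2$.

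Attach to every line of this bundle $C$ copy cells with output 4. They form a display, and they all copy the line except with probability $O(\eta)$, with a constant depending only on $C$. Reducing $\eta_1$ makes this at most $\epsilon/2$. At least two thirds of the displays are then accurate. ∎
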